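# A Sharp Factor-Two Hamilton Bound on the Establishment of Nonlinear Public Goods and Quorum-Activated Protection

Claude

*Autonomous unpublished manuscript*

## Abstract

Costly protection against a shared risk can persist when common yet fail to spread when rare. Assortment and a better activation rule are the natural remedies, but their combined power has remained unclear. Here, we bound it for every non-excludable benefit that is nondecreasing in the number of participants, under population-wide competition. Let $c$ be the individual cost, $b$ the gain per member from full participation, and $R$ the whole-group relatedness. We obtain three main results. First, under arbitrary assortment, a trait that starts sufficiently rare cannot reach any fixed frequency above $2Rb/c$. A sweep to fixation requires $c/b\le\min\{2R,\sqrt R\}$, and this bound is optimal for every $R$. Second, when groups consist of families with independent strategies, the same sharp bound limits long-run selection in large finite populations at any fixed intensity of imitation. Third, for the group compositions of Wright's island model, the optimal uniform factor falls from $2$ to $2/(e\ln2)\approx1.06$, and we determine exactly when it equals $1$. Establishment therefore requires a cost of order at most $Rb$, whereas persistence is possible at costs of order $\sqrt R\,b$.

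## 1. Introduction

Hamilton's rule is the standard criterion for the evolution of costly cooperation. For a linear public good, cooperation spreads exactly when $Rb>c$ [1,2]. Many collective benefits are far from linear. In collective-risk dilemmas, for example, a loss is averted only when participation reaches a target [3,4].

For nonlinear benefits, relatedness does not determine the direction of selection [5]. One response is to track higher moments of group composition [6,7]. Another is to redefine $b$ and $c$ as regression coefficients, which then depend on the population state [8]. Specific models show that nonlinearity can permit invasion at low relatedness [9,10], and that threshold benefits can maintain cooperation after the kinship that established it has declined [11]. Critical benefit-to-cost ratios have also been derived for particular nonlinear games on hypergraphs [12].

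Li, Li, Shi, He and Szolnoki [13] recently studied protection that is costly, non-excludable and activated by a quorum. Under random matching, they found that greater effectiveness can create a stable protective state without removing the barrier to invasion. They suggested that local assortment might allow rare protectors to meet the quorum. This raises a general question: if both the activation rule and the pattern of assortment may be chosen freely, how costly can protection be and still become established?

Two special cases follow from earlier work. Under random matching, the selection gradient averaged over frequencies depends only on the total benefit [14]. The same holds among relatives for mutations of infinitesimal effect, by integrating the gain function of Peña, Nöldeke and Lehmann [15]. In both cases Hamilton's rule is necessary for cooperation to spread all the way. For discrete strategies under assortment, this averaging identity fails, and we know of no previous bound that holds for all benefit functions.

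We show that the rule can be beaten by a factor of two and by no more. The proof treats the regression benefit as an average of chord slopes and applies the classical covering argument for the Hardy–Littlewood maximal function. For finite populations, we bound the size of the family that completes a quorum. This step extends to arbitrary weights a voting-power inequality of Gafni, Lavi and Tennenholtz [16], who treated integer weights with all small players of weight one. We then solve the corresponding uniform problem for the island model and apply the results to the three-strategy game of [13].

## 2. Model and methods

### 2.1 Population and strategies

Individuals interact in groups of size $N\ge2$. A participant ($S$) pays $c>0$, and a defector ($D$) pays nothing. If a fraction $u$ of a group participates, each member receives $w(u)$. The function $w$ is nondecreasing on $\{0,1/N,\dots,1\}$ and is interpolated linearly between these points. The total benefit is
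$$b=w(1)-w(0)>0.$$

A *quorum* $M$ pays $b$ when at least $M$ members participate and $0$ otherwise. The *majority quorum* has $M=\lfloor N/2\rfloor+1$. Graded, multi-level and random quorums are also included, as is the $D$–$S$ edge of the game in [13].

### 2.2 Group formation and relatedness

Let $U$ be the fraction of participants in a random group, and let $z=\mathbb EU\in(0,1)$. The whole-group relatedness is
$$R=\frac{\operatorname{Var}U}{z(1-z)}=\frac{1+(N-1)r}{N},$$
where $r$ is the correlation between two distinct members. Random matching gives $R=1/N$. We consider three nested classes.

**Arbitrary assortment.** The law of $U$ is unrestricted. It may depend on time, on payoffs and on the history of the population.

**Family structure.** A group is partitioned into families with shares $a_1,\dots,a_n>0$, where $\sum a_i=1$. The partition has any fixed distribution. Each family independently adopts $S$ with probability $z$. With $Q=\sum a_i^2$, we have $R=\mathbb EQ$.

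**Island model.** The partition follows the Ewens sampling formula with parameter $\theta>0$. Equivalently, $V$ has Wright's distribution $\mathrm{Beta}(\theta z,\theta(1-z))$, and $NU$ is $\mathrm{Binomial}(N,V)$ given $V$ [17]. Then
$$r=\frac1{\theta+1},\qquad R=\frac{\theta+N}{N(\theta+1)}.$$

### 2.3 Selection gradients and replicator dynamics

The mean payoffs are $P_S=\mathbb E[Uw(U)]/z-c$ and $P_D=\mathbb E[(1-U)w(U)]/(1-z)$. Competition is population-wide, so the replicator equation reads
$$\dot z=z(1-z)(h-c),\qquad h=\frac{\operatorname{Cov}(U,w(U))}{z(1-z)}.\tag{1}$$
We say that $S$ *sweeps* if orbits starting at arbitrarily small positive frequencies converge to $1$.

A linear benefit gives $h=Rb$. In general $h/(Rb)$ can be arbitrarily large. For example, with $M=1$ and random matching it tends to $N$ as $z\to0$.

Under a family structure, expanding the covariance family by family gives
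$$h(z)=\mathbb E\sum_i a_i\,[\,w(U_{-i}+a_i)-w(U_{-i})\,],\tag{2}$$
where $U_{-i}$ is the total share of participating families other than $i$. In particular, $h$ is a polynomial in $z$.

### 2.4 Finite populations

Fix a family structure, and draw the family founders with replacement from a population of size $Z$. Strategies are imitated by the Fermi rule with intensity $\beta>0$ [18]. With $j$ participants, the ratio of upward to downward transition probabilities is $\exp\{\beta[h(j/Z)-c]\}$. The fixation probabilities of single mutants therefore satisfy
$$\frac{\rho_S}{\rho_D}=\exp\Big\{\beta\sum_{j=1}^{Z-1}[h(j/Z)-c]\Big\}=e^{\beta Z(H-c)+O(1)},\qquad H=\int_0^1h(z)\,dz,\tag{3}$$
as $Z\to\infty$ with the other parameters fixed. With rare symmetric mutations, $\rho_S/\rho_D$ is the ratio of the times spent in the two homogeneous states. Thus $H$ is the critical cost for long-run selection.

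## 3. Results

### 3.1 A universal barrier to establishment

**Theorem 1.** *Fix $R\in(0,1]$ and consider arbitrary assortment with relatedness always at most $R$.*

1. *There is a set $\mathcal B\subset(0,1)$, depending only on $w$ and $c/R$, of Lebesgue measure at least $1-2Rb/c$, such that $P_S<P_D$ whenever $z\in\mathcal B$. If $2Rb/c<\zeta\le1$, there is a frequency $z_0\in\mathcal B\cap(0,\zeta)$, and no orbit reaches it from below.*
2. *A sweep requires*
$$\frac cb\le\min\{2R,\sqrt R\}.\tag{4}$$
3. *Whenever (4) holds strictly, the majority quorum sweeps for some group size and some family structure with relatedness at most $R$.*

The proof is in Appendix A. The barrier $z_0$ is the same for all assortment patterns, so no choice of higher moments can remove it.

The bound also applies beyond public goods, to every two-strategy game in which defectors have an advantage within groups.

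**Corollary 1.** *Let payoffs be arbitrary functions of a player's strategy and $U$. Suppose that in every mixed group a defector earns at least $c>0$ more than a participant. Let $G(u)$ be the mean payoff in a group, and let $b$ be the sum of the positive increments of $G(u)+cu$ along $\{0,1/N,\dots,1\}$. Then parts 1 and 2 of Theorem 1 hold, with $\mathcal B$ depending only on $G$, $c$ and $R$.*

### 3.2 The same bound limits selection in finite populations

A finite population can drift across a deterministic barrier. Theorem 1 does not exclude success by this route, because it controls the set on which $h$ is large and not the integral $H$.

**Theorem 2.** *For every family structure and every nondecreasing benefit,*
$$\frac R2\int_0^1\min\{q,1-q\}\,w'(q)\,dq\;\le\;H\;\le\;b\min\{2R,\sqrt R\}.\tag{5}$$
*For each $R$, the upper bound is the supremum over group sizes, benefits and family structures with relatedness at most $R$.*

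*Moreover, for every $\varepsilon>0$ and $q_0\in(0,1/2)$ there is $\eta>0$ with the following property. If all family shares are at most $\eta$, and $w$ is constant on $[0,q_0]$ and on $[1-q_0,1]$, then*
$$|H-Rb|\le\varepsilon Rb.\tag{6}$$

The proof is in Appendix B. By (3) and $\rho_D\le1$, the fixation probability of $S$ is exponentially small in $Z$ whenever $c>2Rb$.

The theorem also gives sufficient conditions. For a majority quorum with odd $N$, the proof gives $Rb/4\le H\le2Rb$ under every family structure. When families are small, (6) shows that Hamilton's rule is asymptotically exact for long-run selection, for all quorums bounded away from the two extremes.

### 3.3 The island model reduces the factor to $2/(e\ln 2)$

For the island model, define
$$K(\theta,N)=\sup_w\ \min_{0\le z\le1}\frac{h(z)}{Rb},$$
where the supremum is over nondecreasing benefits. A sweep requires $c\le KRb$, and some benefit function sweeps whenever $c<KRb$.

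**Theorem 3.** *Write $\theta=m+\delta$, with $m$ an integer and $0\le\delta<1$.*

1. *For all $N$,*
$$1\le K(\theta,N)\le\min\Big\{\frac{1+\delta}{2^{\delta}},\ \frac{\theta+1}{m+1}\Big\}\le\frac2{e\ln2}.$$
2. *If $\theta\le1$, then $K(\theta,N)\to(1+\theta)2^{-\theta}$ as $N\to\infty$, and the majority quorum attains this limit. At $r=\ln2$ the limit equals $2/(e\ln2)$.*
3. *$K(\theta,N)=1$ if and only if $\theta$ is an integer or $N\le2\lceil\theta\rceil$.*

The proof is in Appendix C. At $r=1/2,1/3,1/4,\dots$, no nondecreasing benefit lowers the requirement for a sweep below Hamilton's rule, whatever the group size. At every other $r\in(0,1)$, some benefit does so in sufficiently large groups, but the admissible cost rises by less than $6.2\%$.

### 3.4 Establishment and persistence of quorum-activated protection

Persistence obeys a different scaling, related to Penrose's square-root law [19].

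**Corollary 2.** *Let $N$ be odd, let the family sizes be deterministic, and suppose that*
$$2Rb<c<b\sqrt{R/2}.$$
*Under the majority quorum, every orbit starting at $z\ge1/2$ remains there. However, no nondecreasing benefit with the same total $b$ sweeps under any assortment with relatedness at most $R$.*

This range of costs is nonempty when $R<1/8$, and the ratio of its endpoints diverges as $R\to0$.

We now return to the three strategies of [13]. Ordinary cooperators, defectors and protective cooperators have frequencies $x,y,z$. Both cooperative types contribute to a linear public good, and protective cooperators pay a further cost $k>0$. In a group with $d$ defectors and $j$ protective cooperators, each member suffers the expected loss
$$L\,p(d)\,[1-\omega g(j)],\qquad 0\le\omega\le1.$$
The original model has $p(d)=1-e^{-\gamma d}$, $g(j)=\mathbb I_{j\ge M}$ and random matching. We allow any nondecreasing $p$ and $g$ with values in $[0,1]$. We also allow any family structure, with family strategies drawn independently from $(x,y,z)$.

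Let $A_0(u)$ be the payoff advantage of ordinary cooperation over defection when $\omega=0$ and contributors have frequency $u$.

**Corollary 3.** *Suppose that $2RL\omega/k<\zeta<1$ and that $A_0\le0$ on $[0,\zeta]$. Then every replicator orbit starting sufficiently close to full defection satisfies $x+z\le\zeta$ for all time.*

The condition on $A_0$ says that ordinary cooperation would not spread unaided in this range. Both corollaries are proved in Appendix D.

## 4. Discussion and conclusion

A nonlinear benefit can concentrate selection at particular frequencies, and this concentration allows a quorum to maintain expensive protection. Establishment requires favorable selection at every frequency along the way, which a fixed total benefit can supply only to a limited extent. The distinction drawn in [13] therefore extends well beyond sharp quorums and random matching. Table 1 collects the resulting limits.

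**Table 1.** Supremum of $c/(Rb)$ compatible with a sweep, over all nondecreasing benefits and all structures in each class.

| Group formation | Supremum |
|---|---|
| Arbitrary assortment | $2$ |
| Family structures | $2$ |
| Island model | $2/(e\ln2)$ |
| Island model with $1/r$ an integer or $N\le2\lceil\theta\rceil$ | $1$ |

These limits bear on institutional design. A quorum drawn uniformly from $\{1,\dots,N\}$ gives a linear expected benefit, so it sweeps whenever $c<Rb$. No other nondecreasing activation rule with the same total benefit can sweep at more than twice that cost. The bound is also testable, since $b$ and $c$ are parameters of the game and $R$ requires only a variance.

Several restrictions remain. Competition is population-wide, so networks with local replacement are not covered. The finite-population result assumes that families choose their strategies independently. We do not claim that the lower constant in (5) is optimal. For noninteger $\theta>1$ and $N>2\lceil\theta\rceil$, we have bounded $K(\theta,N)$ without determining it.

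## Appendix A. Arbitrary assortment

### A.1 Proof of Theorem 1

For $z\in(0,1)$, define the largest chord slope
$$w^*(z)=\sup_{u\in[0,1],\,u\ne z}\frac{w(u)-w(z)}{u-z}.$$
For every law of $U$ with mean $z$,
$$\operatorname{Cov}(U,w(U))=\mathbb E[(U-z)(w(U)-w(z))]\le w^*(z)\operatorname{Var}U.$$
Hence $h\le Rw^*(z)$.

We next recall the proof of the one-dimensional maximal inequality
$$|\{z:w^*(z)>\lambda\}|\le2b/\lambda\qquad(\lambda>0).\tag{A.1}$$
The set on the left is open, because $w$ is continuous. Extend $w$ by constants outside $[0,1]$. Each point of the set is an endpoint of an interval $J$ with $\int_Jw'>\lambda|J|$. A slight enlargement gives an open interval that contains the point and satisfies the same inequality.

Cover a compact subset by a minimal finite collection of these intervals. No point lies in three of them, since one of three intervals with a common point is contained in the union of the other two. Therefore
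$$\sum|J|\le\lambda^{-1}\sum\int_Jw'\le2b/\lambda.$$
Inner regularity gives (A.1).

**Part 1.** Put $\mathcal B=\{z:w^*(z)<c/R\}$. On this set $h<c$. Letting $\lambda\uparrow c/R$ in (A.1) shows that its complement has measure at most $2Rb/c$. Thus $\mathcal B$ contains a point $z_0<\zeta$. An orbit reaching $z_0$ from below would have $\dot z\ge0$ at its first arrival, which contradicts $h<c$.

**Part 2.** If $c>2Rb$, apply part 1 with $\zeta=1$. At $z=1/2$ we have $\operatorname{Var}U\le R/4$ and $\operatorname{Var}w(U)\le b^2/4$. The Cauchy–Schwarz inequality gives $h\le b\sqrt R$. Hence $1/2$ is a barrier if $c>b\sqrt R$.

**Part 3.** We use a single decisive family, as in the extremal voting example of [16]. Choose $\epsilon\in(0,1]$ and a rational $a\in(1/2,1)$ such that
$$\epsilon a^2<R,\qquad\epsilon a>c/b.$$
For $R\le1/4$, take $\epsilon$ just below $4R$ and then $a$ just above $1/2$. For $R>1/4$, take $\epsilon=1$ and $a$ just below $\sqrt R$.

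Let $aN$ be an integer. With probability $\epsilon$, form a group from one family of size $aN$ and singletons. Otherwise use only singletons. The relatedness is at most $\epsilon a^2+1/N$, which is below $R$ for large $N$. The large family always decides whether the majority quorum is met. By (2), $h(z)\ge\epsilon ab>c$ for all $z$, so $S$ sweeps. ∎

### A.2 Proof of Corollary 1

Put $f(u)=G(u)+cu$. Price's decomposition into selection between and within groups [2] gives
$$\dot z\le\operatorname{Cov}(U,G(U))-c\,\mathbb E[U(1-U)]=\operatorname{Cov}(U,f(U))-cz(1-z).$$
Let $w$ be the running sum of the positive increments of $f$. It is nondecreasing, with total increase $b$. Since $w-f$ is also nondecreasing, $\operatorname{Cov}(U,f(U))\le\operatorname{Cov}(U,w(U))$. Thus $\dot z$ is at most the right-hand side of (1), and the same barriers apply. ∎

## Appendix B. Pivotal families and the proof of Theorem 2

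### B.1 Reduction to a quorum

Fix the shares $a_1,\dots,a_n$ and a level $q\in(0,1)$. Give the families independent uniform arrival times $T_j\in[0,1]$, and put
$$X(t)=\sum_ja_j\mathbb I_{T_j\le t},\qquad X_i(t)=\sum_{j\ne i}a_j\mathbb I_{T_j\le t}.$$
Family $i$ is *pivotal* if $X(T_i-)<q\le X(T_i)$. Almost surely, exactly one family is pivotal. The probability that it is $i$ is the Shapley–Shubik index, which in Owen's integral form [20] is
$$\varphi_i=\int_0^1\Pr\{X_i(t)\in J_i\}\,dt,\qquad J_i=[q-a_i,q).$$

Set $H_q=\sum_ia_i\varphi_i$. Given the shares, $X(z)$ has the law of $U$. The expansion used in (2) gives
$$H_q=\int_0^1\frac{\mathbb E[(X(z)-z)\mathbb I_{X(z)\ge q}]}{z(1-z)}\,dz.\tag{B.1}$$
Since $w(u)=w(0)+\int_0^1\mathbb I_{u\ge q}\,w'(q)\,dq$, averaging over partitions yields
$$H=\int_0^1\mathbb E[H_q]\,w'(q)\,dq.\tag{B.2}$$
It remains to compare $H_q$ with $Q$.

### B.2 The upper bound

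**Lemma.** *For every $s>0$,*
$$\sum_{i:\,a_i\ge s}\varphi_i\le2\sum_{i:\,a_i\ge s}a_i.$$

*Proof.* Fix $i$. For $j\ne i$, define
$$Y_j=(1-T_j)\,\mathbb I_{X_i(T_j-)\in J_i}+T_j\,\mathbb I_{X_i(T_j)\in J_i}.$$
At a fixed time $t$, family $j$ has arrived with probability $t$, independently of the others. Hence $\mathbb E[Y_j\mid T_j=t]=\Pr\{X_i(t)\in J_i\}$, and so
$$\mathbb EY_j=\varphi_i\qquad(j\ne i).\tag{B.3}$$

The nondecreasing path $X_i$ lies in $J_i$ during a time interval with endpoints $\sigma\le\tau$. If it never visits $J_i$, put $\sigma=\tau=0$. Then $\mathbb E(\tau-\sigma)=\varphi_i$. The variable $Y_j$ equals

- $1$ if jump $j$ has both ends in $J_i$;
- $\sigma$ if it enters $J_i$;
- $1-\tau$ if it leaves $J_i$;
- $0$ otherwise.

The jumps with both ends in $J_i$ have total size at most $a_i$. At most one jump enters, and at most one leaves. Therefore
$$\sum_{j\ne i}\min\{a_j,s\}\,Y_j\le a_i+s\,[1-(\tau-\sigma)].$$
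For $a_i\ge s$, taking expectations and moving $s\varphi_i$ to the left gives
$$\varphi_i\sum_{j=1}^n\min\{a_j,s\}\le a_i+s.\tag{B.4}$$

Let $A$ and $\Phi$ be the sums of $a_i$ and of $\varphi_i$ over the families with $a_i\ge s$, and put $\Delta=\sum_j(a_j-s)_+$. Summing (B.4) over these families gives $\Phi(1-\Delta)\le2A-\Delta$. Since $\Phi\le1$,
$$\Phi\le2A-\Delta(1-\Phi)\le2A.\qquad∎$$

Integrating the lemma over $s$ gives $H_q\le2Q$. This is an analogue, for sampling without replacement, of Lorden's overshoot inequality [21]. We also have $H_q\le\max_ia_i\le\sqrt Q$. Equation (B.2) and Jensen's inequality now give the upper bound in (5). The examples in part 3 of Theorem 1 show that it is sharp.

### B.3 The lower bound

Condition on the set of families that have arrived by time $q$, and put $W=X(q)-q$. For $z<q$, the random variable in the numerator of (B.1) is nonnegative.

Suppose that $W>0$. For $z<q$ and $u\le q+W$,
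$$(u-z)\,\mathbb I_{u>q}\ge\frac{q+W-z}{W}\,(u-q).$$
Indeed, the right side is nonpositive for $u\le q$. On $(q,q+W]$ both sides are linear, and it suffices to compare them at the endpoints.

The conditional mean of $X(z)$ is $z(q+W)/q$. Since $W\le1-q$ and $z<q$,
$$\frac{q+W-z}{Wz(1-z)}\ge\frac1{q(1-q)}.$$
The conditional contribution of $z<q$ to (B.1) is therefore at least
$$\frac1{q(1-q)}\int_{q^2/(q+W)}^{q}\Big(\frac{z(q+W)}q-q\Big)dz=\frac{W^2}{2(1-q)(q+W)}\ge\frac{W^2}{2(1-q)}.$$

Apply the same argument to the reversed process $1-X(1-t)$ at level $1-q$. It shows that the contribution of $z>q$ is at least $\mathbb E[W^2\mathbb I_{W<0}]/(2q)$. Since $\mathbb EW^2=q(1-q)Q$,
$$H_q\ge\frac{\mathbb EW^2}{2\max\{q,1-q\}}=\frac Q2\min\{q,1-q\}.$$
With (B.2), this proves the lower bound in (5). For the majority quorum with odd $N$, we have $H=b\,\mathbb EH_{1/2}\ge Rb/4$.

### B.4 Small families

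We use Neyman's theorem [22]. For every $\epsilon>0$ there are $\eta_0,C>0$ such that
$$\max_ia_i<\eta_0\quad\text{and}\quad C\max_ia_i<q<1-C\max_ia_i$$
imply $\sum_i|\varphi_i-a_i|<\epsilon$.

Fix $\alpha\in(0,1/4)$. Choose $\eta\le q_0/2$ so small that this sum is at most $\alpha^3$ whenever the largest weight is at most $2\eta$ and the level lies in $[q_0/2,1-q_0/2]$. Assume that $\max a_i\le\eta$ and $q\in[q_0,1-q_0]$.

The families with $a_i\le Q/\alpha^2$ contribute at most $\alpha Q$ to $\sum_ia_i|\varphi_i-a_i|$.

For any other family $i$, put $s=\alpha a_i$. The total share of families of size at least $s$ is at most $Q/s<\alpha$. Hence (B.4) gives
$$\varphi_i\le\frac{1+\alpha}{1-\alpha}\,a_i\le(1+3\alpha)a_i.$$

For a lower bound, multiply (B.3) by $a_j$ and sum over $j\ne i$. This shows that $\varphi_i$ is at least the expected total size of the jumps of $X_i$ with both ends in $J_i$.

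Each level $\ell\in(q-a_i+s,q-s)$ is crossed by exactly one jump of $X_i$. If that jump is smaller than $s$, both its ends lie in $J_i$. The normalized weights $a_j/(1-a_i)$, $j\ne i$, are at most $2\eta$, and $\ell/(1-a_i)$ lies in $[q_0/2,1-q_0/2]$. By the choice of $\eta$, the crossing jump has size at least $s$ with probability at most $\alpha/(1-a_i)+\alpha^3\le3\alpha$. Integrating over $\ell$ gives
$$\varphi_i\ge(1-3\alpha)(a_i-2s)\ge(1-5\alpha)a_i.$$

Combining the two classes of families, $|H_q-Q|\le6\alpha Q$. Taking $6\alpha\le\varepsilon$ in (B.2) proves (6). ∎

## Appendix C. The island model and the proof of Theorem 3

### C.1 An integral representation

Let $v(u)=\mathbb E\,w(\mathrm{Binomial}(N,u)/N)$. Then $v'\ge0$ and $\int_0^1v'=b$. Differentiating the binomial law, and integrating by parts against the beta density, give respectively
$$\operatorname{Cov}(U,w(U)\mid V)=\frac{V(1-V)v'(V)}N,\qquad\operatorname{Cov}(V,v(V))=\frac{\mathbb E[V(1-V)v'(V)]}\theta.$$
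Also $\mathbb E[V(1-V)]=\theta z(1-z)/(\theta+1)$. The law of total covariance yields $h(z)=R\,F(\theta z)$, where
$$F(t)=\int_0^1v'(u)\,\kappa(t,u)\,du,\qquad\kappa(t,u)=(\theta+1)\binom\theta tu^t(1-u)^{\theta-t}.\tag{C.1}$$
Here the binomial coefficient is defined by gamma functions, so $\kappa(t,\cdot)$ is the $\mathrm{Beta}(t+1,\theta-t+1)$ density.

For every probability measure $\mu$ on $[0,\theta]$ we have $\min F\le\int F\,d\mu$. Therefore
$$K(\theta,N)\le\sup_{0<u<1}\int\kappa(t,u)\,d\mu(t).\tag{C.2}$$

### C.2 The uniform bound

Linear benefits give $K\ge1$. If $\theta$ is an integer, take $\mu$ uniform on $\{0,\dots,\theta\}$. The binomial theorem and (C.2) give $K=1$.

Now let $0<\delta<1$. Write $I_m$ for the distribution function of $\mathrm{Beta}(m+1,\delta)$. Then
$$\sum_{l=0}^m\binom\theta lu^l(1-u)^{\theta-l}=1-I_m(u).\tag{C.3}$$
Both sides equal $1$ at $u=0$, and the derivative of the left side telescopes to $-\delta\binom\theta mu^m(1-u)^{\delta-1}=-I_m'(u)$. Taking $\mu$ uniform on $\{0,\dots,m\}$ gives $K\le(\theta+1)/(m+1)$.

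If $m=0$, put mass $1/2$ at each of $0$ and $\theta$. By concavity,
$$K\le\sup_u\frac{1+\theta}2\,[u^\theta+(1-u)^\theta]=(1+\theta)2^{-\theta}.$$

If $m\ge1$, put mass $1/(\theta+1)$ at each of $0,\dots,m$, and mass $\delta/(\theta+1)$ at $\theta$. By (C.3),
$$K\le1+\sup_uE_m(u),\qquad E_m(u)=\delta u^{m+\delta}-I_m(u).$$
For $m=1$,
$$E_1'(u)=\delta(1+\delta)\,u\,[u^{\delta-1}-(1-u)^{\delta-1}].$$
Thus $E_1$ is largest at $u=1/2$, where $1+E_1(1/2)=(1+\delta)2^{-\delta}$.

To compare larger $m$ with $m=1$, let $B_m\sim\mathrm{Beta}(m+1,\delta)$ and $\Xi_m=-(m+\delta)\ln B_m$. The density of $\Xi_m$ is proportional to
$$e^{-s}\big(e^{s/(m+\delta)}-1\big)^{\delta-1},\qquad s>0.$$
Its ratio to the density of $\Xi_1$ is nondecreasing in $s$, because $(y^a-1)/(y-1)$ is nondecreasing in $y>1$ when $a\ge1$. Hence $\Xi_m$ stochastically dominates $\Xi_1$, and
$$E_m\big(e^{-s/(m+\delta)}\big)=\delta e^{-s}-\Pr\{\Xi_m\ge s\}\le E_1\big(e^{-s/(1+\delta)}\big).$$
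So $K\le(1+\delta)2^{-\delta}$ in all cases. This function has maximum $2/(e\ln2)$, at $\delta=1/\ln2-1$. Part 1 follows.

### C.3 Sharpness

The function $t\mapsto\binom\theta t$ is log-concave on $[0,\theta]$ and equals $1$ at both ends. Thus
$$\kappa(t,u)\ge(\theta+1)\min\{u,1-u\}^\theta.$$
For the majority quorum, $v'/b$ is the $\mathrm{Beta}(M,N-M+1)$ density, which concentrates at $1/2$ as $N\to\infty$. By (C.1),
$$\liminf_{N\to\infty}\ \min_tF(t)/b\ge(1+\theta)2^{-\theta}.$$
For $\theta\le1$ this matches part 1. Part 2 follows.

### C.4 When the factor equals one

Integer $\theta$ was treated in C.2, so let $\theta$ be noninteger and put $\nu=\lceil\theta\rceil$. Write $(a)_j$ for the rising factorial.

As $w$ ranges over all real functions on the grid, $v'$ ranges over all polynomials of degree at most $N-1$. The map (C.1) sends $u^j$ to $(t+1)_j/(\theta+2)_j$, so it is a bijection of this space. Define a linear functional on polynomials by
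$$\Lambda[(t+1)_j]=\frac{(\theta+2)_j}{j+1}.$$
Then $\Lambda F=\int_0^1v'=b$.

The moments of $\Lambda$ are polynomials in $\theta$. At integer values of $\theta$, the functional is the average over $\{0,\dots,\theta\}$, whose monic orthogonal polynomials are the discrete Chebyshev polynomials [23]. With $\pi_{-1}=0$ and $\pi_0=1$, they satisfy
$$\pi_{j+1}=\Big(t-\frac\theta2\Big)\pi_j-\gamma_j\pi_{j-1},\qquad\gamma_j=\frac{j^2[(\theta+1)^2-j^2]}{4(4j^2-1)},$$
together with $\Lambda[\pi_i\pi_j]=0$ for $i\ne j$, $\Lambda[\pi_j^2]=\gamma_1\cdots\gamma_j$, and
$$\pi_j(\theta)=(-1)^j\pi_j(0)=\frac{(j!)^2}{(2j)!}\,\theta(\theta-1)\cdots(\theta-j+1).\tag{C.4}$$
Define $\pi_j$ for all real $\theta$ by the recurrence. Each of the other identities is polynomial in $\theta$ and holds for all large integers, so it holds for every $\theta$. For our value of $\theta$, the numbers $\gamma_1,\dots,\gamma_\nu$ are positive.

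**Case $N\le2\nu$.** Let $\mathbf J$ be the symmetric tridiagonal $\nu\times\nu$ matrix with diagonal entries $\theta/2$ and off-diagonal entries $\sqrt{\gamma_1},\dots,\sqrt{\gamma_{\nu-1}}$. The leading principal minors of both $\mathbf J$ and $\theta\mathbf I-\mathbf J$ are given by (C.4), and they are positive for $j\le\nu$. The eigenvalues of $\mathbf J$, which are the zeros of $\pi_\nu$, therefore lie in $(0,\theta)$.

Gaussian quadrature at these zeros has positive weights and agrees with $\Lambda$ up to degree $2\nu-1$ [23]. Since $\deg F\le2\nu-1$, we obtain $\min_{[0,\theta]}F\le\Lambda F=b$. Hence $K=1$.

**Case $N\ge2\nu+1$.** By (C.4), the number $\chi=\pi_{\nu+1}(0)/\pi_{\nu-1}(0)$ is negative, and $\pi_{\nu+1}-\chi\pi_{\nu-1}$ vanishes at both $0$ and $\theta$. Write it as $t(t-\theta)P(t)$, with $P$ monic of degree $\nu-1$.

The polynomial $F_0=t(\theta-t)P^2$ has degree $2\nu\le N-1$ and is nonnegative on $[0,\theta]$. By orthogonality,
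$$\Lambda F_0=-\Lambda[(\pi_{\nu+1}-\chi\pi_{\nu-1})P]=\chi\,\Lambda[\pi_{\nu-1}^2]<0.$$
Let $w_0$ be a grid function corresponding to $F_0$. For small $\epsilon>0$, the benefit $w(u)=u+\epsilon w_0(u)$ is increasing. It has $F=1+\epsilon F_0\ge1$ on $[0,\theta]$, while $b=1+\epsilon\Lambda F_0<1$. Hence $K>1$, which proves part 3. ∎

## Appendix D. Consequences for protection

### D.1 Proof of Corollary 2

At $z=1/2$ we have $2U-1=\sum_ia_i\xi_i$, with independent uniform signs $\xi_i$. By symmetry and the sharp Khintchine inequality [24],
$$h(1/2)=4b\,\mathbb E(U-\tfrac12)_+=b\,\mathbb E\Big|\sum_ia_i\xi_i\Big|\ge b\Big(\frac12\sum_ia_i^2\Big)^{1/2}=b\sqrt{R/2}>c.$$
Thus $[1/2,1]$ is forward invariant. The second statement is part 2 of Theorem 1. ∎

### D.2 Proof of Corollary 3

Family strategies are independent, so each payoff difference is the expected effect of switching the focal player's whole family.

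A switch from $D$ to $C$ leaves $j$ unchanged. The resulting reduction in risk is multiplied by $1-\omega g(j)\in[0,1]$. Hence
$$P_C-P_D\le A_0(x+z).$$
A switch from $C$ to $S$ leaves $d$ unchanged. Since $p(d)\le1$,
$$P_S-P_C\le h_g(z)-k,$$
where $h_g$ is given by (2) with $w(u)=L\omega g(Nu)$. This benefit has total at most $L\omega$. Theorem 1 provides $z_0\in(0,\zeta)$ with $h_g(z_0)<k$; if the benefit is constant, any $z_0\in(0,\zeta)$ will do.

Consider the neighborhood of full defection
$$\Omega=\{z<z_0,\ x<(\zeta-z_0)y\}.$$
On its closure $x+z\le\zeta$, so $y>0$ and $P_C\le P_D$. The ratio $x/y$ is therefore nonincreasing there, and a first exit from $\Omega$ must occur at $z=z_0$. At such a point $P_S<P_C\le P_D$, which gives $\dot z<0$. No exit is possible. ∎
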